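# The gradient complexity of weakly convex samples and an acceleration of decentralized SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized minimization of a $\mu$-strongly convex expected loss when the gradient variance is bounded, by $\bar\sigma^2$, only at the optimum. The sampled losses are $L$-smooth and $\ell$-weakly convex, and each differs from some quadratic by an $\omega$-smooth function. The choice $\ell=\omega=L$ covers all $L$-smooth losses. We show that the effective condition number is $\kappa_\star=L/\mu+\omega\min\{\ell,\omega\}/\mu^2$. In unrestricted dimension, for $L\ge2\mu$ and small $\varepsilon$, the optimal number of gradient calls is $\Theta(\kappa_\star\log(1/\varepsilon)+\bar\sigma^2/(\mu\varepsilon))$. The upper bound comes from a convex surrogate that takes the place of the Catalyst envelope. On a random network with expected consensus rate $(p,\tau)$, the work is divided among the nodes at an additive cost of $\tilde O(\frac\tau p\sqrt{L/\mu})$ iterations, which includes all communication. In contrast, every method that fixes its query points before drawing a sample has effective condition number at least of order $L/\mu+L\ell/\mu^2$, even on quadratics.

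## 1 Introduction

A network of $n$ nodes has to solve
$$
f^\star=\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big],\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x,\xi).
$$
Node $i$ can draw samples from $\mathcal D_i$, differentiate the sampled losses and talk to its current neighbours. The samples are $L$-smooth, $f$ is $\mu$-strongly convex, and $\kappa=L/\mu$. The noise $\bar\sigma$ and the heterogeneity $\bar\zeta$ are measured at the minimizer only. The network contracts the expected squared disagreement by a factor $1-p$ every $\tau$ iterations.

Trimbach and Rogozin [1] asked whether decentralized SGD (DSGD) [2] can be accelerated in this setting when the noise is low. They placed it in a Catalyst envelope [3, 4] and stated the complexity
$$
\tilde O\Big(\frac{\tau\sqrt\kappa}{p}\log\frac1\varepsilon+\frac{\sqrt\kappa\,\bar\sigma^2}{n\mu\varepsilon}+\frac{\sqrt L(\bar\zeta\tau+\bar\sigma\sqrt{p\tau})}{\mu p\sqrt\varepsilon}\Big).\tag{1}
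$$
We will see that (1) cannot hold in general. Noise that vanishes at the optimum can still be large elsewhere, especially when the samples are nonconvex, as [1] allows.

We determine what this noise costs. Let $\ell$ bound the negative curvature of a sample, and let $\omega$ bound the smoothness constant of its non-quadratic part. Put
$$
\kappa_\star=\frac L\mu+\frac{\omega\min\{\ell,\omega\}}{\mu^2}.\tag{2}
$$
We give a method that reaches accuracy $\varepsilon$ after
$$
O\Big(\frac{\tau\sqrt\kappa}{p}\,\Lambda\log\frac1\varepsilon+\frac{\kappa_\star}{n}\log\frac1\varepsilon+\frac{\bar\sigma^2}{n\mu\varepsilon}\Big)
$$
iterations, where $\Lambda$ is logarithmic in $\kappa$ and $(\bar\zeta^2+\bar\sigma^2)/(L\varepsilon)$. For $L\ge2\mu$, small $\varepsilon$ and large dimension, no randomized method on any network improves the last two terms by more than a constant factor.

The method evaluates each sample at adaptively chosen points. We also find the exact rate, for $\bar\sigma=0$, of *fresh-sample methods*, which do not do this. The table gives the optimal number of calls divided by $\log(1/\varepsilon)$, up to constants, for $\bar\sigma=0$ and $L\ge2\mu$.

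| Samples | Fresh-sample methods | All methods |
|---|---|---|
| convex ($\ell=0$) | $\kappa$ | $\kappa$ |
| $\ell\le\omega$ | $\kappa+L\ell/\mu^2$ | $\kappa+\omega\ell/\mu^2$ |
| $\omega\le\ell$ | $\kappa+L\ell/\mu^2$ | $\kappa+\omega^2/\mu^2$ |
| only $L$-smooth, as in [1] | $\kappa^2$ | $\kappa^2$ |

Thus nonconvexity is free exactly when $\omega\min\{\ell,\omega\}=O(L\mu)$. For example, $\ell=\mu\kappa^{1/3}$ and $\omega=\mu\kappa^{2/3}$ give $\kappa_\star=2\kappa$, although both $L\ell/\mu^2$ and $\omega^2/\mu^2$ equal $\kappa^{4/3}$.

Section 2 treats DSGD and the other fresh-sample methods. Section 3 presents the surrogate, the accelerated method and the general lower bound. All proofs are in Section 4.

### 1.1 Related work

The network model and the noise assumption come from Koloskova et al. [2]. Acceleration with mini-batches and several gossip rounds per step is analysed in [5, 6] under a uniform bound on the variance. For convex samples and noise bounded at the optimum, Woodworth and Srebro [7] obtained the optimal centralized mini-batch rates, and showed that acceleration reduces the number of rounds but not the number of samples. See [8] for federated versions. Our inner loop follows these works.

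For nonconvex samples, the best bounds known to us contain a term quadratic in $1/\mu$. It is $\kappa^2$ for SGD [9]. For variance-reduced methods [10, 11] it is $L_{\rm noise}^2/\mu^2$, where $L_{\rm noise}$ is the mean-square Lipschitz constant of the noise. These are fresh-sample methods, so by Theorem 1 no sharper analysis can bring them to (2). Finite sums of nonconvex functions are studied in [12, 13], with bounds that grow with the number of summands. Splitting a loss into a quadratic and a remainder was used for Local SGD in [14].

Several ingredients of our surrogate have a history. The gradient variance appears as an implicit regularizer of SGD in [15], and Dandi, Barba and Jaggi [16] penalize it through gradients at displaced points. Maximization over a displacement is the sup-convolution of Lasry and Lions [17], and it also underlies sharpness-aware minimization [18]. Our gradient estimator is a multilevel one [19], and the proof of Theorem 1 uses rotation invariance in the manner of [20]. The new elements are a variance penalty that keeps the objective convex up to weight of order $1/(\mu\kappa_\star)$, and a weakly convex hard instance that matches it.

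### 1.2 Notation and Assumptions

Vectors carry the Euclidean norm. For $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$, put $\bar x=\frac1n\sum_ix_i$ and $\Xi(X)=\frac1n\sum_i\|x_i-\bar x\|^2$.

**Assumption 1 (samples).** There are $\ell,\omega\in[0,L]$ such that every $F=F_i(\cdot,\xi)$ satisfies:

- (a) $\nabla F$ is $L$-Lipschitz;
- (b) $F$ is $\ell$-weakly convex, that is, $F+\frac\ell2\|\cdot\|^2$ is convex;
- (c) $x\mapsto\nabla F(x)-Hx$ is $\omega$-Lipschitz for some symmetric matrix $H=H_i(\xi)$.

For $\ell=\omega=L$, conditions (b) and (c) follow from (a). The matrices $H$ are not known to the method. We write $\lambda=\min\{\ell,\omega\}$.

**Assumption 2 (strong convexity).** The function $f$ is $\mu$-strongly convex with $\mu>0$. All nodes start at $0$, and the minimizer satisfies $\|x^\star\|\le R$.

**Assumption 3 (noise at the optimum).** Let $s_i^2(x)=\mathbb E\|\nabla F_i(x,\xi)-\nabla f_i(x)\|^2$. Then
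$$
\frac1n\sum_is_i^2(x^\star)\le\bar\sigma^2,\qquad\frac1n\sum_i\|\nabla f_i(x^\star)\|^2\le\bar\zeta^2 .
$$

By Assumption 1(a) and the triangle inequality in $L^2$, each $s_i$ is $L$-Lipschitz.

**Assumption 4 (expected consensus rate).** The mixing matrices $W^t$ are doubly stochastic and supported on the links present at time $t$. They are independent of each other and of the samples. For some integer $\tau\ge1$, some $p\in(0,1]$, and all $j\ge0$ and $X$,
$$
\mathbb E\,\Xi\big(XW^{j\tau}\cdots W^{(j+1)\tau-1}\big)\le(1-p)\,\Xi(X).
$$

A *call* returns $\nabla F_i(x,\xi)$ at a chosen point $x$, for a new sample or for one that node $i$ drew earlier. In one *iteration*, each node makes at most one call and at most one exchange with its neighbours.

## 2 Decentralized SGD and Its Limits

One iteration of DSGD is
$$
X^{t+1}=\Big(X^t-\eta_t\big(\nabla F_1(x_1^t,\xi_1^t),\dots,\nabla F_n(x_n^t,\xi_n^t)\big)\Big)W^t .
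$$
It is an example of a *fresh-sample method*. Such a method repeatedly chooses at most $B$ points, using the whole past and its own randomness. It then draws a new sample, observes its gradients at those points, and never queries that sample again. The class contains the Catalyst method of [1], stochastic gradient tracking, momentum methods and streaming variance reduction.

**Theorem 1.** Let $L>\mu$ and $Q=L\mu+\ell(L-\mu)$.

(a) Under Assumptions 1–3 with $n=1$ and $\bar\sigma=0$, SGD with step-size $\mu/Q$ satisfies
$$\mathbb E\|x^N-x^\star\|^2\le(1-\mu^2/Q)^NR^2.$$

(b) Fix $N$, $B$ and $\eta>0$, and let $d$ be large enough. For every fresh-sample method that draws $N$ samples in total, there is a problem satisfying Assumptions 1–3, with identical nodes and $\omega=\bar\sigma=\bar\zeta=0$, on which the output $\hat x$ satisfies
$$
\mathbb E\|\hat x-x^\star\|^2\ge(1-\eta)(1-\mu^2/Q)^NR^2 .
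$$

Hence a fresh-sample method that guarantees $\mu\mathbb E\|\hat x-x^\star\|^2\le\varepsilon$ in $T$ iterations needs
$$nT\ge(Q/\mu^2-1)\ln(\mu R^2/\varepsilon).$$
For fixed $n$, $p$, $\tau$ and large $\kappa$, this contradicts (1), even with convex samples. The gap in [1] is that the inner problems are analysed with the noise level $\bar\sigma$ of the original problem, although their minimizers differ from $x^\star$.

## 3 Accelerated DSGD

### 3.1 A variance shell

We would like to minimize $f+\frac\rho n\sum_is_i^2$, because a small value of this function forces the noise to be small. The penalty, however, need not be convex or differentiable. We construct a comparable penalty that keeps the objective convex and smooth.

Fix
$$
0<\rho\le\frac1{64\mu\kappa_\star},\qquad\alpha=\frac{\mu}{4(\mu+\lambda)},\qquad\gamma=\frac\alpha\rho .\tag{3}
$$
For two independent samples $F,F'$ of node $i$, let $S(x,v)=F(x+v)+F'(x-v)$ and
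$$
\Gamma(x,v)=S(x,v)-S(x,0)-\big[S(0,v)-S(0,0)-\langle\nabla_vS(0,0),v\rangle\big]-\frac\gamma2\|v\|^2 .
$$
The surrogate functions are
$$
h_i(x)=f_i(x)+\alpha\,\mathbb E\max_v\Gamma(x,v),\qquad h=\frac1n\sum_ih_i .
$$
The two factors in (2) have separate sources. A maximum over $v$ preserves weak convexity in $x$, which permits $\alpha$ of order $\mu/(\mu+\lambda)$. The bracket cancels the curvature in $v$ of the quadratic parts, which permits $\gamma$ of order $\omega$ rather than $L$.

The maximizer is approximated by $v_0=0$, $v_{j+1}=\Phi_x(v_j)$, where
$$
\Phi_x(v)=\gamma^{-1}\big[\nabla_vS(x,v)-\nabla_vS(0,v)+\nabla_vS(0,0)\big].
$$
Put $\Delta_j=\nabla_xS(x,v_{j+1})-\nabla_xS(x,v_j)$. Given integers $b,J\ge1$, node $i$ draws $b$ independent pairs $(F,F')$ and computes
$$
G_i(x)=\operatorname{avg}_b\big[\nabla F(x)\big]+\alpha\sum_{j=0}^{J-1}\operatorname{avg}_{\lceil2^{-j}b\rceil}\big[\Delta_j\big],\tag{4}
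$$
where $\operatorname{avg}_k$ is the average over the first $k$ pairs.

**Lemma 1.** Under Assumptions 1–3 and (3), the following hold.

$(\mathcal H_1)$ Each $\nabla h_i$ is $3L$-Lipschitz, and $h$ is convex.

$(\mathcal H_2)$ $\frac\rho2s_i^2(x)\le h_i(x)-f_i(x)\le2\rho s_i^2(x)$.

$(\mathcal H_3)$ The estimator (4) uses at most $10b+4J$ calls. At every point $x$,
$$
\|\mathbb EG_i-\nabla h_i\|\le4^{1-J}\rho Ls_i,\qquad\mathbb E\|G_i-\mathbb EG_i\|^2\le\frac{2s_i^2}b,\qquad\mathbb E\|G_i-\nabla f_i\|^2\le2s_i^2 .
$$

### 3.2 Application of the shell

Each outer iteration runs an accelerated method on one surrogate and halves the distance to $x^\star$. Set
$$
K=\Big\lceil\log_4\frac{2\mu R^2}\varepsilon\Big\rceil,\quad M=\lceil14\sqrt\kappa\rceil,\quad J=\lceil\log_2(2M)\rceil,\quad a_t=\frac{t+1}{12L},\quad\theta_t=\frac2{t+2}.
$$
With $r_k=2^{-k}R$ and the convention $1/0=\infty$, set also
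$$
\rho_k=\min\Big\{\frac1{64\mu\kappa_\star},\frac{Lr_k^2}{2M^2\bar\sigma^2}\Big\},\qquad b_k=\Big\lceil\frac{110M}{nL\rho_k}\Big\rceil,\qquad m_k=\Big\lceil\frac1p\ln\Big(64M^6\Big(1+\frac{\bar\zeta^2+\bar\sigma^2}{L^2r_k^2}\Big)\Big)\Big\rceil .
$$

**Algorithm 1 (accelerated DSGD in the variance shell).** Start from $X=0$. For $k=0,\dots,K-1$:

1. Set $X^0=Z^0=X$.
2. For $t=0,\dots,M-1$:
   - set $Y^t=(1-\theta_t)X^t+\theta_tZ^t$;
   - at each node $i$, compute the column $G_i(y_i^t)$ of $G^t$ by (4), with new samples and parameters $\rho_k,b_k,J$;
   - wait until the time is a multiple of $\tau$, apply $m_k\tau$ gossip steps to $Z^t-a_tG^t$, and call the result $Z^{t+1}$;
   - set $X^{t+1}=(1-\theta_t)X^t+\theta_tZ^{t+1}$.
3. Set $X=X^M$.

Return $X$.

The schedule is deterministic, and every message is one vector in $\mathbb R^d$. The nodes need to know $n$ and the constants in Assumptions 1–4.

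### 3.3 Convergence and optimality of Algorithm 1

**Theorem 2.** Let Assumptions 1–4 hold and $0<\varepsilon\le\mu R^2/2$. The output of Algorithm 1 satisfies
$$
\frac\mu n\sum_i\mathbb E\|x_i-x^\star\|^2\le\varepsilon,\qquad\mathbb Ef(\bar x)-f^\star\le\varepsilon .
$$
With $\Lambda=\ln\big(2\kappa(1+\frac{\bar\zeta^2+\bar\sigma^2}{L\varepsilon})\big)$, the number of iterations is
$$
O\Big(\frac{\tau\sqrt\kappa}p\,\Lambda\ln\frac{\mu R^2}\varepsilon+\frac{\kappa_\star}n\ln\frac{\mu R^2}\varepsilon+\frac{\bar\sigma^2}{n\mu\varepsilon}\Big).\tag{5}
$$
The first term bounds the number of communication rounds. The total number of calls is
$$
O\Big(\big(\kappa_\star+n\sqrt\kappa\ln(2\kappa)\big)\ln\frac{\mu R^2}\varepsilon+\frac{\bar\sigma^2}{\mu\varepsilon}\Big).
$$
All hidden constants are absolute.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $L\ge2\mu$, $\ell,\omega\in[0,L]$, $\bar\sigma\ge0$ and $0<\varepsilon\le c\mu R^2$. There is a dimension $d$ such that, for every randomized method making at most
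$$
N\le c\Big(\kappa_\star\ln\frac{\mu R^2}\varepsilon+\frac{\bar\sigma^2}{\mu\varepsilon}\Big)
$$
calls in total, some problem satisfying Assumptions 1–3, with identical nodes and $\bar\zeta=0$, gives
$$\mathbb P\big(\mu\|\hat x-x^\star\|^2\le\varepsilon\big)\le1/10 .$$
The method may reuse samples arbitrarily and communicate for free.

For $n=1$, the two theorems determine the gradient complexity up to a constant factor. Since $T$ iterations contain at most $nT$ calls, they also have two consequences for networks, in the parameter range of Theorem 3.

- If $n\le p\kappa_\star/(\tau\sqrt\kappa\Lambda)$, then (5) is optimal up to a constant factor on every network satisfying Assumption 4.
- For $\bar\sigma=\bar\zeta=0$, the rate $\frac\tau p\sqrt\kappa\log\frac1\varepsilon$ sought in [1] requires $n=\Omega(p\kappa_\star/(\tau\sqrt\kappa))$. With that many nodes, Algorithm 1 attains it up to the factor $\ln(2\kappa)$.

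We do not prove a lower bound for the communication term, and we do not claim that $\Lambda$ is necessary.

## 4 Proofs of Theorems

### 4.1 Proof of Theorem 1

**Upper bound.** Let $u=x-x^\star$ and $g=\nabla F(x,\xi)$. The function $F+\frac\ell2\|\cdot\|^2$ is convex and $(L+\ell)$-smooth, and $\nabla F(x^\star,\xi)=0$ almost surely. Co-coercivity gives $\|g+\ell u\|^2\le(L+\ell)\langle g+\ell u,u\rangle$, that is,
$$
\|g\|^2\le(L-\ell)\langle g,u\rangle+L\ell\|u\|^2 .
$$
Note that $Q=(L-\ell)\mu+L\ell$. The step-size $\eta_0=\mu/Q$ satisfies $\eta_0(L-\ell)\le1$, and $\mathbb E\langle g,u\rangle\ge\mu\|u\|^2$. Therefore
$$
\mathbb E\|u-\eta_0g\|^2\le(1-2\eta_0\mu+\eta_0^2Q)\|u\|^2=(1-\mu^2/Q)\|u\|^2 .
$$

**Lower bound.** Let $P$ be a uniformly random orthogonal projection of rank $\lceil d\frac{\mu+\ell}{L+\ell}\rceil$. Put $H=LP-\ell(I-P)$ and
$$F(x)=\tfrac12\langle Hx,x\rangle-\langle Hx^\star,x\rangle .$$
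Then $\mathbb EH=\mu_dI$, where $\mu_d\ge\mu$ and $\mu_d\to\mu$ as $d\to\infty$. Also
$$
H^2=(L-\ell)H+L\ell I .\tag{6}
$$
Assumptions 1–3 hold with $\omega=\bar\sigma=\bar\zeta=0$. Draw $x^\star$ uniformly from the sphere of radius $R$, and fix the randomness of the method. All limits below are in probability as $d\to\infty$, uniformly over methods.

We disclose extra information so that the following invariant holds after $k$ samples. A subspace $U_k$, of dimension bounded in terms of $k$ and $B$, is known, together with the projection of $x^\star$ onto it. Given everything disclosed, the remaining component $v_k$ of $x^\star$ is uniform on a sphere in $U_k^\perp$. Finally, $\|v_k\|^2\to(1-\mu^2/Q)^kR^2$. We start with $U_0=\{0\}$.

Let $U'$ be spanned by $U_k$ and the next query points, and let $H$ be the next sample. Disclose $H$ on $U'$ and put $U''=U'+HU'$. By (6), $U''$ is invariant under $H$, and $H$ is known on it. Disclose the projection of $x^\star$ onto $U''$, and let $v$ be the remaining component. Given the past, $U''$ is independent of $v_k$, so $\mathbb E\|v-v_k\|^2=O(R^2/d)$.

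At this point the conditional law of $(v,H)$ is invariant under $(v,H)\mapsto(Ov,OHO^\top)$ for every orthogonal $O$ that fixes $U''$ pointwise. Disclose $w=Hv\in U''^\perp$ and $\langle w,v\rangle$. This determines all the requested gradients $H(x-x^\star)$, $x\in U'$. Put $U_{k+1}=U''+\mathbb Rw$. By the invariance, $v_{k+1}$ is conditionally uniform on a sphere in $U_{k+1}^\perp$.

Since $H$ is independent of $v_k$, we have $\langle Hv_k,v_k\rangle-\mu\|v_k\|^2\to0$. Hence $\langle w,v\rangle-\mu\|v_k\|^2\to0$, and (6) gives $\|w\|^2-Q\|v_k\|^2\to0$. Therefore
$$
\|v_{k+1}\|^2=\|v\|^2-\frac{\langle w,v\rangle^2}{\|w\|^2}\to(1-\mu^2/Q)^{k+1}R^2,
$$
and the invariant is preserved.

The error $\|\hat x-x^\star\|$ is at least the distance from $x^\star$ to $U_N+\mathbb R\hat x$, which is $\|v_N\|-o(1)$. Averaging over the randomness of the method and choosing the worst $x^\star$ proves (b). ∎

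### 4.2 Proof of Lemma 1

From (2), (3) and $\omega\le L$,
$$
\rho L\le\frac1{64},\qquad\alpha\le\frac14,\qquad\gamma\ge\frac{16(L\mu+\omega\lambda)}{\mu+\lambda}\ge16\omega .
$$
Write $\delta=\nabla F(x)-\nabla F'(x)$, so that $\mathbb E\|\delta\|^2=2s_i^2(x)$. Let $\Gamma^*(x)=\max_v\Gamma(x,v)$.

**The inner problem.** We have
$$
\nabla_vS(x,v)-\nabla_vS(0,v)=[\nabla F(x+v)-\nabla F(v)]-[\nabla F'(x-v)-\nabla F'(-v)].
$$
By Assumption 1(c), each bracket is $2\omega$-Lipschitz in $v$, because the linear part of the gradient contributes a term independent of $v$. So $\Phi_x$ is a contraction with factor $4\omega/\gamma\le\frac14$.

Moreover, $\nabla_v\Gamma=\gamma(\Phi_x(v)-v)$, $\Phi_x(0)=\delta/\gamma$ and $\Gamma(x,0)=0$. Thus $\Gamma(x,\cdot)$ is strongly concave, its maximizer $v^*(x)$ is the fixed point of $\Phi_x$, and
$$
\langle\delta,v\rangle-\frac{5\gamma}8\|v\|^2\le\Gamma(x,v)\le\langle\delta,v\rangle-\frac{3\gamma}8\|v\|^2 .
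$$
Maximizing over $v$ gives $\frac2{5\gamma}\|\delta\|^2\le\Gamma^*(x)\le\frac2{3\gamma}\|\delta\|^2$. Multiplying by $\alpha$ and taking expectations proves $(\mathcal H_2)$.

**Smoothness.** The map $\Phi_x(v)$ is $2L/\gamma$-Lipschitz in $x$, so $v^*$ is $\frac{8L}{3\gamma}$-Lipschitz. Since the maximizer is unique and continuous in $x$,
$$
\nabla\Gamma^*(x)=\nabla_xS(x,v^*(x))-\nabla_xS(x,0)=\sum_{j\ge0}\Delta_j .\tag{7}
$$
This gradient has norm at most $\frac{8L}{3\gamma}\|\delta\|$ and Lipschitz constant at most $4L+\frac{16L^2}{3\gamma}$. We may therefore differentiate under the expectation. The Lipschitz constant of $\nabla h_i$ is at most $L+4\alpha L+\frac{16}3\rho L^2\le3L$.

**Convexity.** A finite-valued supremum of $c$-weakly convex functions is $c$-weakly convex.

Suppose $\lambda=\ell$. For fixed $v$, the function $\Gamma(\cdot,v)+S(\cdot,0)$ equals $S(\cdot,v)$ plus a constant, so it is $2\ell$-weakly convex. Hence $\Gamma^*+S(\cdot,0)$ is $2\ell$-weakly convex. Since $\mathbb ES(x,0)=2f_i(x)$,
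$$
h_i=(1-2\alpha)f_i+\alpha\,\mathbb E[\Gamma^*+S(\cdot,0)].
$$
Averaging over $i$ shows that $h$ has convexity modulus at least $(1-2\alpha)\mu-2\alpha\ell=\mu/2$.

Suppose $\lambda=\omega$. By Assumption 1(c), $S(\cdot,v)-S(\cdot,0)$ has a $4\omega$-Lipschitz gradient. So $\Gamma^*$ is $4\omega$-weakly convex, and $h$ has modulus at least $\mu-4\alpha\omega>0$. This proves $(\mathcal H_1)$.

**The estimator.** Each pair costs two calls, plus four for each level $j$ at which it is used. The total is at most $2b+4\sum_{j<J}\lceil2^{-j}b\rceil\le10b+4J$.

By contraction, $\|v_{j+1}-v_j\|\le4^{-j}\|\delta\|/\gamma$. Since $\nabla_xS$ is $2L$-Lipschitz in $v$,
$$
\big(\mathbb E\|\alpha\Delta_j\|^2\big)^{1/2}\le3\cdot4^{-j}\rho Ls_i .
$$
By (7), the bias is at most the sum of these bounds over $j\ge J$, which is $4^{1-J}\rho Ls_i$. The triangle inequality in $L^2$ gives
$$
\big(\mathbb E\|G_i-\mathbb EG_i\|^2\big)^{1/2}\le\frac{s_i}{\sqrt b}\Big(1+\frac3{64}\sum_{j\ge0}\frac{2^{j/2}}{4^j}\Big)\le\frac{\sqrt2\,s_i}{\sqrt b}.
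$$
In the same way, $(\mathbb E\|G_i-\nabla f_i\|^2)^{1/2}\le s_i(1+\frac4{64})$. This proves $(\mathcal H_3)$. ∎

### 4.3 Proof of Theorem 2

Put $\eta=1/(4M^2)$, so that $4^{-J}\le\eta$. Fix an outer iteration and drop the index $k$. We show that
$$
\mathbb E\|\bar x^0-x^\star\|^2\le r^2,\qquad\mathbb E\,\Xi(X^0)\le\eta^2r^2\tag{8}
$$
implies the same bounds for $X^M$ with $r/2$ in place of $r$.

Let $\Psi=h-f^\star$. By Lemma 1, $\Psi$ is convex and $3L$-smooth, and
$$
\Psi(x)\ge f(x)-f^\star\ge\frac\mu2\|x-x^\star\|^2,\qquad\frac1n\sum_is_i^2(x)\le\frac2\rho\Psi(x),\qquad\Psi(x^\star)\le2\rho\bar\sigma^2\le\frac{Lr^2}{M^2}.\tag{9}
$$
Since $\Psi\ge0$, we have $\|\nabla\Psi\|^2\le6L\Psi$. Hence
$$
\Psi(y)\le2\Psi(x)+3L\|y-x\|^2\quad\text{for all }x,y.\tag{10}
$$

Let $A_t=t(t+1)/(24L)$. For $t<M$,
$$A_{t+1}=A_t+a_t,\qquad\theta_t=\frac{a_t}{A_{t+1}},\qquad a_t\theta_t\le\frac1{6L},\qquad a_t\le\frac M{12L}.$$
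Define $V_t=A_t\Psi(\bar x^t)+\frac12\|\bar z^t-x^\star\|^2$. We prove by induction that
$$
\mathbb EV_t\le\frac{r^2}2\Big(1+\frac tM\Big)\quad(0\le t\le M),\qquad\mathbb E\,\Xi(Z^t)\le\frac{\eta^2r^2}4\quad(1\le t\le M).\tag{11}
$$
The case $t=0$ follows from (8). Assume (11) up to some $t<M$. The matrices $X^t$ and $Y^t$ are convex combinations of $Z^0,\dots,Z^t$ with deterministic weights. So each of $\bar x^t,\bar y^t,\bar z^t$ has mean squared distance at most $2r^2$ from $x^\star$, and
$$
\mathbb E\,\Xi(Y^t)\le\eta^2r^2,\qquad\frac1n\sum_i\mathbb E\|y_i^t-x^\star\|^2\le3r^2 .\tag{12}
$$

**One inner step.** Let $g=\nabla\Psi(\bar y^t)$, and let $\bar G$ be the average of the columns of $G^t$. Gossip preserves averages, so $\bar z^{t+1}=\bar z^t-a_t\bar G$ and $\bar x^{t+1}=\bar y^t-\theta_ta_t\bar G$. Smoothness and convexity give, respectively,
$$
A_{t+1}\Psi(\bar x^{t+1})\le A_{t+1}\Psi(\bar y^t)-a_t^2\langle g,\bar G\rangle+\tfrac14a_t^2\|\bar G\|^2,
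$$
$$
A_{t+1}\Psi(\bar y^t)\le A_t\Psi(\bar x^t)+a_t\Psi(x^\star)+a_t\langle g,\bar z^t-x^\star\rangle .
$$
Add the expansion of $\frac12\|\bar z^{t+1}-x^\star\|^2$ and use $\frac34\|\bar G\|^2-\langle g,\bar G\rangle\le\|\bar G-g\|^2$. This yields
$$
V_{t+1}-V_t\le a_t\Psi(x^\star)+a_t\langle g-\bar G,\bar z^t-x^\star\rangle+a_t^2\|\bar G-g\|^2 .\tag{13}
$$

**Bias.** Let $\mathbb E_t$ denote expectation given everything before the samples of step $t$ are drawn. By $(\mathcal H_1)$ and $(\mathcal H_3)$,
$$
\|\mathbb E_t\bar G-g\|\le3L\sqrt{\Xi(Y^t)}+4\eta\rho L\cdot\frac1n\sum_is_i(y_i^t).
$$
By (12), the last average has $L^2$ norm at most $\bar\sigma+2Lr$. The definition of $\rho$ gives $\rho\bar\sigma=\sqrt{\rho\cdot\rho\bar\sigma^2}\le r/8$ and $2\rho Lr\le r/32$. Hence
$$
\big(\mathbb E\|\mathbb E_t\bar G-g\|^2\big)^{1/2}\le4L\eta r .\tag{14}
$$

**Variance.** The nodes sample independently. By $(\mathcal H_3)$, the Lipschitz property of $s_i$, and (9),
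$$
\mathbb E_t\|\bar G-\mathbb E_t\bar G\|^2\le\frac2{n^2b}\sum_is_i^2(y_i^t)\le\frac{8\Psi(\bar y^t)}{\rho nb}+4L^2\,\Xi(Y^t).\tag{15}
$$
For $t\ge1$, we have $A_{t+1}\le3A_t$ and $\bar y^t-\bar x^t=\theta_t(\bar z^t-\bar x^t)$. So (10) gives
$$
A_{t+1}\mathbb E\Psi(\bar y^t)\le6r^2+3La_t\theta_t\cdot8r^2\le10r^2 .
$$
For $t=0$, the same bound follows from (10) with $x=x^\star$. Since $a_t^2\le A_{t+1}/(6L)$, inequalities (13)–(15) imply
$$
\mathbb EV_{t+1}-\mathbb EV_t\le r^2\Big(\frac1{12M}+\frac{\sqrt2M\eta}3+\frac{40}{3L\rho nb}+\frac{20M^2\eta^2}{144}\Big).
$$
Each of the four terms is at most $1/(8M)$. This proves the first part of (11) for $t+1$.

**Consensus.** By $(\mathcal H_3)$, $\mathbb E\|G_i(x)\|^2\le2\|\nabla f_i(x)\|^2+4s_i^2(x)$. With (12), this gives
$$\frac1n\sum_i\mathbb E\|G_i(y_i^t)\|^2\le8(\bar\zeta^2+\bar\sigma^2)+36L^2r^2 .$$
Apply Assumption 4 to $m$ consecutive blocks of $\tau$ gossip steps:
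$$
\begin{aligned}
\mathbb E\,\Xi(Z^{t+1})&\le(1-p)^m\Big(2\eta^2r^2+2a_t^2\big(8(\bar\zeta^2+\bar\sigma^2)+36L^2r^2\big)\Big)\\
&\le e^{-pm}M^2r^2\Big(1+\frac{\bar\zeta^2+\bar\sigma^2}{L^2r^2}\Big)\le\frac{\eta^2r^2}4 .
\end{aligned}
$$
The induction is complete.

**Outer iterations.** By (11) and $M^2\ge196\kappa$,
$$\mathbb E\Psi(\bar x^M)\le r^2/A_M\le\mu r^2/8 .$$
So $\mathbb E\|\bar x^M-x^\star\|^2\le r^2/4$ by (9). Since $\theta_0=1$, the matrix $X^M$ is a convex combination of $Z^1,\dots,Z^M$, and $\mathbb E\,\Xi(X^M)\le\eta^2r^2/4$.

Thus (8), which holds for $k=0$, holds for every $k$. The output satisfies
$$
\frac\mu n\sum_i\mathbb E\|x_i-x^\star\|^2\le2\mu r_K^2\le\varepsilon,\qquad\mathbb Ef(\bar x)-f^\star\le\frac{\mu r_K^2}2\le\varepsilon .
$$

**Total complexity.** In outer iteration $k$, each node makes at most
$$
M(10b_k+4J)=O\Big(\sqrt\kappa\ln(2\kappa)+\frac1{n\mu\rho_k}\Big)=O\Big(\sqrt\kappa\ln(2\kappa)+\frac{\kappa_\star}n+\frac{\bar\sigma^2}{n\mu^2r_k^2}\Big)
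$$
calls. Waiting and gossip take at most $M(m_k+1)\tau$ iterations. For $k<K$ we have $r_k^2\ge\varepsilon/(2\mu)$. Hence $m_k=O(\Lambda/p)$ and $\sum_{k<K}r_k^{-2}=O(\mu/\varepsilon)$. Summing over $k$ proves the theorem. ∎

### 4.4 Proof of Theorem 3

All nodes receive the same distribution, so we may treat the network as one machine. We give three random problems, one for each of the terms
$$\kappa\ln\frac{\mu R^2}\varepsilon,\qquad\frac{\bar\sigma^2}{\mu\varepsilon},\qquad\frac{\omega\lambda}{\mu^2}\ln\frac{\mu R^2}\varepsilon .$$
If $N$ is at most a small constant times the corresponding term, the success probability tends to zero as the dimension grows, uniformly over methods. Taking the largest term and the worst realization of the problem then proves the theorem. The first two constructions are standard.

**The first term.** Draw $x^\star$ uniformly from $\{\pm R/\sqrt d\}^d$. Let $F(x)=\frac L2\|P(x-x^\star)\|^2$, where $P$ is diagonal with independent Bernoulli$(1/\kappa)$ entries.

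Even if $N$ samples are disclosed in full, the fraction of unseen coordinates tends to $(1-1/\kappa)^N\ge4^{-N/\kappa}$. On these coordinates the output errs by at least $R/\sqrt d$ with conditional probability at least $\frac12$, independently. So $\|\hat x-x^\star\|^2\ge\frac13 4^{-N/\kappa}R^2$ with probability tending to one.

**The second term.** Let $\bar\sigma>0$, and draw $x^\star$ uniformly from $\{\pm\sqrt{8\varepsilon/(\mu d)}\}^d$. Let $F(x,\xi)=\frac\mu2\|x\|^2-\langle\xi,x\rangle$ with $\xi\sim\mathcal N(\mu x^\star,\bar\sigma^2I/d)$.

If $N\le\bar\sigma^2/(8\mu\varepsilon)$, the best test for the sign of one coordinate errs with probability at least $\mathbb P(\mathcal N(0,1)>1)>\frac17$. The coordinates are independent, and remain so given the samples. By the law of large numbers, $\mu\|\hat x-x^\star\|^2\ge8\varepsilon/7$ with probability tending to one.

**The third term: construction.** We hide $x^\star$ in nested balls. The position of each ball can be learned only from inside the previous one, and only slowly.

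Fix a smooth bounded function $g:\mathbb R\to\mathbb R$ with $g(t)=t$ for $|t|\le2$, $|g'|\le1$ and $|g''|\le\frac14$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. The constants $C_0,\dots,C_3$ below depend only on $g$ and $\chi$.

Absolute constants $c_0>0$ and $q\ge8$ will be chosen later. Put $a=c_0\lambda$. If $a<q\mu$, then $\omega\lambda/\mu^2\le q\kappa/c_0$, and the first construction suffices. Otherwise set
$$
m=\lceil\omega/\lambda\rceil,\qquad\beta=2\mu/a\le2/q,\qquad r_j=Rq^{-j}.
$$
In this subsection, $J$ is the largest integer with $r_J>2\sqrt{\varepsilon/\mu}$. For small $c$, we have $J\ge1$ and $J=\Omega(\ln(\mu R^2/\varepsilon))$.

Split $x$ into $J$ blocks $x_{[j]}\in\mathbb R^{d_0}$, where $d_0$ is a multiple of $m$. Draw hidden vectors $w_1,\dots,w_J$ independently and uniformly from $\Sigma=\{\pm d_0^{-1/2}\}^{d_0}$. For $0\le j\le J$, let
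$$
o_j=(r_1w_1,\dots,r_jw_j,0,\dots,0),\qquad\phi_j(x)=\chi\Big(\frac{\|x-o_j\|}{r_j}\Big),\qquad B_j=\Big\{x:\|x-o_j\|<\frac{r_j}2\Big\}.
$$
We use three elementary facts.

- The cutoff $\phi_j$ and its derivatives vanish outside $B_j$. Also $\|\nabla\phi_j\|\le C_0/r_j$ and $\|\nabla^2\phi_j\|\le C_0/r_j^2$.
- The closure $\bar B_j$ lies in the interior of $\{\phi_{j-1}=1\}$. Hence $\phi_j\le\phi_{j-1}$, and at each point at most one cutoff has nonzero derivatives.
- On $\bar B_j$, we have $\|x_{[j]}\|\le3r_j/2$ and $\|x_{[j+1]}\|\le r_j/2$.

A sample consists of the following independent objects for each $j=1,\dots,J$.

- A diagonal matrix $D_j$. The $d_0$ coordinates are split into fixed groups of size $m$. Independently in each group, one uniformly chosen entry equals $m$ and the others are zero. Thus $\mathbb ED_j=I$.
- A vector $u_j\in\Sigma$ with independent coordinates and $\mathbb Eu_j=\beta w_j$.

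Let $D=\operatorname{diag}(D_1,\dots,D_J)$ and $\psi_j(x;u)=ar_j^2\,g(\langle D_ju,x_{[j]}\rangle/r_j)$. Define
$$
F(x)=\mu\|x\|^2+\frac a2\langle(D-I)x,x\rangle-U(x),
$$
$$
U(x)=\sum_{j=1}^J\Big[(\phi_{j-1}-\phi_j)\,\psi_j(x;u_j)+\phi_j\big(\psi_j(x;w_j)-(a-2\mu)r_j\langle w_j,x_{[j]}\rangle\big)\Big].
$$

**Zero noise at the optimum.** For every $u\in\Sigma$, we have $\langle D_ju,u\rangle=1$. Put $x^\star=o_J$, so that $\|x^\star\|\le R$. Near $x^\star$, all cutoffs equal $1$. Block $j$ of $\nabla F(x^\star)$ is therefore
$$
r_j\big[2\mu w_j+a(D_j-I)w_j-ag'(1)D_jw_j+(a-2\mu)w_j\big]=0 .
$$

**Smoothness and weak convexity.** For a unit vector $z$, put $e_j=\langle D_jz_{[j]},z_{[j]}\rangle$ and $e=\sum_je_j\le m$. Cauchy–Schwarz gives $\langle D_ju,z_{[j]}\rangle^2\le e_j$ for $u\in\Sigma$. Hence
$$
|\psi_j|\le ar_j^2\sup|g|,\qquad|\partial_z\psi_j|\le ar_j\sqrt{e_j},\qquad|\partial_z^2\psi_j|\le ae_j/4 .
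$$
The terms of $\partial_z^2U$ in which no cutoff is differentiated sum to at most $ae/4$ in absolute value. The remaining terms involve a single cutoff $\phi_j$ and only the blocks $j$ and $j+1$. By the three facts above, they are bounded by $C_1a(1+\sqrt e)$. Therefore
$$|\partial_z^2U|\le ae/2+C_2a .$$
Since $2\mu\le a\le c_0\omega$ and $am\le2c_0\omega$, we obtain
$$
-(1+C_2)c_0\lambda\le\partial_z^2F\le(3+C_2)c_0\omega .
$$
Choose $c_0=1/(3+C_2)$. Then $-\lambda I\preceq\nabla^2F\preceq\omega I$, so Assumption 1 holds with $H=0$.

**Strong convexity of the mean.** Let $\tilde F$ be $F$ with $g$ replaced by the identity. Since $a\beta=2\mu$,
$$
\mathbb E\tilde F(x)=\mu\|x\|^2-2\mu\sum_{j=1}^J\phi_{j-1}(x)\,r_j\langle w_j,x_{[j]}\rangle .
$$
At each point at most one summand has a nonzero Hessian. By the three facts, $\nabla^2\mathbb E\tilde F\succeq(2-C_3/q)\mu I$. Choose $q=\max\{8,2C_3\}$, so that this is at least $\frac32\mu I$.

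Now fix $x$. The term $\psi_j(\cdot;u_j)$ matters only if $x\in\bar B_{j-1}$, and then the argument of $g$ has mean at most $\beta q/2\le1$ in absolute value. The term $\psi_j(\cdot;w_j)$ matters only if $x\in\bar B_j$, and then the mean is at most $\frac32$ in absolute value. In both cases, independence of the groups bounds the variance by
$$m\|x_{[j]}\|^2/(d_0r_j^2)\le mq^2/d_0 .$$
By Chebyshev's inequality, all these arguments lie in $(-2,2)$ with probability $1-O(Jm/d_0)$. On that event, $F=\tilde F$ near $x$.

The Hessians of $F$ and $\tilde F$ are bounded independently of $x$, $d_0$ and the hidden vectors, because $\|D_ju\|=\sqrt m$ and the cutoffs have bounded support. Hence $\sup_x\|\nabla^2f-\nabla^2\mathbb E\tilde F\|\to0$ as $d_0\to\infty$. For large $d_0$, Assumptions 2 and 3 hold with minimizer $x^\star$ and zero noise.

**Each ball takes many calls.** Treat the output as query number $N+1$. Let $\nu_0=1$. For $j\ge1$, let $\nu_j$ be the number of the first query in $B_j$, with $\nu_j=\infty$ if there is none. Put $N_0=\lfloor m/(16\beta^2)\rfloor$. We claim that, for $1\le j\le J$,
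$$
\mathbb P\big(\nu_j\le\nu_{j-1}+N_0<\infty\big)^2\le(N_0+1)\exp(-d_0/16).\tag{16}
$$

Condition on the randomness of the method, on $w_1,\dots,w_{j-1}$, and on the components $D,u_1,\dots,u_{j-1}$ of all samples. Consider the modified run in which $\phi_j,\dots,\phi_J$ are replaced by zero. Its answers agree with the true ones outside $B_j$, so the two runs make the same queries up to and including number $\nu_j$. It suffices to bound the event in (16) for the modified run.

In that run, $w_j$ affects an answer only through the vector $D_ju_j$ of the queried sample. This vector contains $d_0/m$ coordinates of $u_j$. Answers before number $\nu_{j-1}$ do not involve it at all. So the queries numbered $\nu_{j-1},\dots,\nu_{j-1}+N_0$ are determined by at most $N_0d_0/m$ adaptively read coordinates.

Let $\mathbb P_0$ be the law under which the coordinates of all vectors $u_j$ are uniform signs. Under $\mathbb P_0$, these queries are independent of $w_j$. A point of $B_j$ satisfies $\langle x_{[j]},w_j\rangle\ge\|x_{[j]}\|/2>0$. By Hoeffding's inequality, the event has $\mathbb P_0$-probability at most $(N_0+1)\exp(-d_0/8)$.

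Each newly read coordinate multiplies the likelihood ratio by $1\pm\beta$. Under $\mathbb P_0$, this factor has conditional second moment $1+\beta^2$. So the likelihood ratio has second moment at most
$$(1+\beta^2)^{N_0d_0/m}\le\exp(d_0/16).$$
The Cauchy–Schwarz inequality now gives (16).

**Conclusion.** An output with $\mu\|\hat x-x^\star\|^2\le\varepsilon$ lies in $B_J$. By (16) and a union bound over $j$, outside an event whose probability tends to zero, success forces $N+1\ge\nu_J\ge1+J(N_0+1)$. This means
$$
N\ge\frac{Jm}{16\beta^2}\ge\frac{c_0^2}{64}\cdot\frac{\omega\lambda}{\mu^2}\,J=\Omega\Big(\frac{\omega\min\{\ell,\omega\}}{\mu^2}\ln\frac{\mu R^2}\varepsilon\Big).\qquad∎
$$
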